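# A sorting proof of the square root bound for recurrent neural network implementations of finite state machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Horne and Hush proved that every $m$-state finite state machine can be implemented by a four layer recurrent network with $O(\sqrt m)$ threshold nodes and $\lceil\log m\rceil$ feedback variables. Their proof rests on a circuit synthesis theorem of Lupanov. This paper gives a short direct proof that uses no outside result. The transition function is written as two square tables, and every row of each table is sorted. One layer finds the position of the current entry in its sorted row, and the next layer converts that position into the value of the entry. The network is explicit and has fewer than $20\sqrt m+\log m$ nodes. For completeness, the matching lower bound and the bounds for restricted weights and fan-in are also proved, by classical methods.

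## Keywords

Finite state machines, node complexity, recurrent neural networks, sorting, threshold circuits.

## Nomenclature

| | |
|---|---|
| $m$ | number of states, $m\ge 2$ |
| $n$ | $\lceil\log m\rceil+1$, with logarithms in base 2 |
| $\phi$ | one step of the machine, as a map $\{0,1\}^n\to\{0,1\}^n$ |
| $k$, $I$ | side of a table, and its index set $\{0,\dots,k-1\}$ |
| $[P]$ | 1 if the statement $P$ holds, and 0 otherwise |
| $K$ | number of nodes, in the lower bounds |

## 1 Introduction

A recurrent network of hard-limiting nodes has finitely many configurations, so it is a finite state machine (FSM). The converse question is how economically such a network can imitate a given FSM. We measure the cost by the *node complexity*, the number of nodes needed for the worst machine with $m$ states.

The construction in (Minsky, 1967) uses $O(m)$ nodes, and this was reduced to $O(m^{3/4})$ in (Alon et al., 1991). The main theorem of (Horne and Hush, 1996) is that $O(\sqrt m)$ nodes in four layers suffice. That paper also shows the bound to be tight when the state is held in $\lceil\log m\rceil$ bits, and it finds the corresponding orders $\sqrt{m\log m}$ for weights $\pm1$ and $m$ for fan-in two.

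We know of two earlier routes to $O(\sqrt m)$. Horne and Hush substitute the parameters of the machine into a theorem of (Lupanov, 1973), which contains all of the difficulty. Lupanov's construction is worked out for automata in (Šíma, 2014). It uses a device that evaluates a table cheaply provided that no row has a repeated entry. To handle repeated entries, a combinatorial lemma expresses pieces of the table as exclusive-ors of two tables with injective rows. These tables are evaluated separately and then recombined. The second route is due to (Indyk, 1995) and is presented in (Cotterell et al., 2023). It numbers the states at random, encodes each state by four one-hot digits, and covers the resulting matrices by a small number of non-decreasing matrices.

The proof given here needs no decomposition lemma, recombination stage or random numbering. Sorting a row makes equal entries adjacent. The position of an entry in the sorted row is then an injective function of its column, and the entry is a monotone function of its position. Threshold nodes evaluate both kinds of function directly. The entire argument consists of the three identities (2), (3) and (4) below.

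The device for injective rows, which stores column numbers in weights and tests each with a pair of comparisons, is borrowed. It goes back to (Nechiporuk, 1964; Lupanov, 1973) and was also used in (Maass, 1994). Our contribution is the sorting step, which we have not seen used for this purpose, although we know Lupanov's proof only through later accounts. His theorem also covers functions with unequal numbers of inputs and outputs. That generality is not needed for FSMs and is not reproved here.

Section 3.1 proves the main theorem with the same depth and the same number of feedback variables as the original. Sections 3.2, 4 and 5 prove the other theorems of Horne and Hush. They are independent of Section 3.1, and we claim no novelty for their methods.

## 2 Background

### 2.1 Finite State Machines

**Definition 1** An *FSM* (a Mealy machine with binary input and output) consists of a finite set $Q$ of states, an initial state $q_0$, a transition function $\delta:Q\times\{0,1\}\to Q$ and an output function $\lambda:Q\times\{0,1\}\to\{0,1\}$. □

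Give the $m$ states distinct binary codes of length $\lceil\log m\rceil$, in any manner. One step of the machine takes a state code and an input symbol to a state code and an output symbol. Sending unused codes to zero, we obtain a map

$$\phi:\{0,1\}^n\to\{0,1\}^n,\qquad n=\lceil\log m\rceil+1,\qquad 2^n<4m. \tag{1}$$

### 2.2 Recurrent Neural Networks

A *node* computes $[w_0+\sum_r w_ry_r\ge0]$ from binary signals $y_r$. The $w_r$ with $r\ge1$ are its weights, and $w_0$ is its bias, the negative of its threshold. In a feedforward network the inputs form layer 0, and a node may read any signal from an earlier layer.

A *multilayer recurrent network* is a feedforward network with a list of distinct designated nodes. One of them gives the output symbol. The others return through unit time delays and form, with the next input symbol, the next layer 0. The network *implements* an FSM if, for some initial contents of the delays, the two respond identically to every input string. In particular, a feedforward network for $\phi$ implements the FSM with $\lceil\log m\rceil$ delays, initialized to the code of $q_0$.

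In a *fully connected* network all nodes update simultaneously. It has *slowdown* $L$ if the input symbol supplied at time $Lt$ is answered at time $L(t+1)$. An $L$ layer recurrent network is converted to this form as follows. Insert copy nodes $[y-1\ge0]$, at most $L$ per signal, so that every layer reads only the preceding one and all designated nodes lie in layer $L$. Then replace the delays by direct connections from layer $L$ to layer 1. By induction, layer $\ell$ holds the correct values for step $t$ at time $Lt+\ell$.

## 3 The unrestricted case

### 3.1 Upper Bound

Call a quantity *available* if it is a fixed affine combination of the inputs and the nodes built so far. If $u$ and $v$ are available, one new node computes $[u\ge v]$.

Let $I=\{0,\dots,k-1\}$. The *unary code* of $z\in I$ consists of the $k-1$ bits $[z\ge1],\dots,[z\ge k-1]$. Once these bits are present, every function $h(z)$ is available, because

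$$h(z)=h(0)+\sum_{t=1}^{k-1}\bigl(h(t)-h(t-1)\bigr)\,[z\ge t]. \tag{2}$$

**Lemma 1** Let $f:I\times I\to I$ be any table. If the unary code of $i\in I$ is present and $j\in I$ is available, then two more layers, with $3(k-1)$ nodes in all, produce the unary code of $f(i,j)$. □

**Proof:** For each row $i$, list the $k$ columns as $c_0(i),\dots,c_{k-1}(i)$ in nondecreasing order of their entries, breaking ties arbitrarily. Let $s_v(i)$ be the number of entries in row $i$ that are smaller than $v$. All of these are functions of $i$ alone, so they are available by (2).

Let $p$ be the position of column $j$ in the list, so that $c_p(i)=j$. Then

$$p=\sum_{t=1}^{k-1}t\,\Bigl([\,j\ge c_t(i)\,]-[\,j\ge c_t(i)+1\,]\Bigr), \tag{3}$$

since the difference in parentheses is 1 when $t=p$ and 0 otherwise. The first new layer consists of the $2(k-1)$ comparisons in (3). It makes $p$ available.

The entries smaller than $v$ occupy exactly the positions $0,\dots,s_v(i)-1$ of the sorted row. Hence

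$$[\,f(i,j)\ge v\,]=[\,p\ge s_v(i)\,],\qquad v=1,\dots,k-1. \tag{4}$$

The second new layer consists of these $k-1$ comparisons. Q.E.D.

For example, the row $(2,0,2,1)$ has column list $(1,3,0,2)$ and $(s_1,s_2,s_3)=(1,2,4)$. Columns 0 and 2 have positions 2 and 3. In both cases (4) returns $(1,1,0)$, the unary code of 2.

**Theorem 1 (Horne and Hush, 1996)** Every $m$-state FSM is implemented by a four layer recurrent network with $\lceil\log m\rceil$ delays and $O(\sqrt m)$ nodes. □

**Proof:** Put $k=2^{\lceil n/2\rceil}$. Cut the argument of $\phi$ into two blocks of at most $\lceil n/2\rceil$ bits, and read them as binary numbers $i,j\in I$. Both are linear in the input bits, hence available. Cut the value of $\phi$ in the same way into $f_1(i,j)$ and $f_2(i,j)$. Filling unused entries with zero gives two tables $f_1,f_2:I\times I\to I$.

Layer 1 is the unary code of $i$. Layers 2 and 3 apply Lemma 1 to both tables in parallel, giving the unary codes of $f_1(i,j)$ and $f_2(i,j)$. Each bit $b$ of the value of $\phi$ is a function of one of these two numbers, so it is available by (2). Layer 4 outputs it as $[b\ge1]$.

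The network has $(k-1)+6(k-1)+n$ nodes. By (1), $k^2\le2^{n+1}<8m$, so this is less than $20\sqrt m+\log m$. Q.E.D.

The weights and biases can be read off from (2), (3) and (4). They are integers of magnitude at most $k$. The conversion in Section 2.2 gives the following.

**Corollary 1** Every $m$-state FSM is implemented by a fully connected network with $O(\sqrt m)$ nodes and slowdown four. □

Horne and Hush ask whether their slowdown factors can be reduced. Layers 1 and 4 above only translate between binary and unary codes, so they can be dropped if the state is kept in unary.

**Corollary 2** Corollary 1 also holds with slowdown two. □

**Proof:** Put $k=2\lceil\sqrt m\,\rceil$ and name the states by distinct pairs $(i,r)$ with $0\le i,r<k/2$. Keep the unary codes of $i$ and $r$ in $2(k-1)$ delays. If $\sigma$ is the input symbol, then $j=2r+\sigma\in I$ is available. Apply Lemma 1 in parallel to the tables for the next $i$, the next $r$ and the output symbol. The output symbol is the first bit of its own unary code. This is a two layer recurrent network with $9(k-1)$ nodes, and the conversion in Section 2.2 adds $O(k)$ more. Q.E.D.

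### 3.2 Lower Bound

As in (Alon et al., 1991; Horne and Hush, 1996), the lower bounds compare the number of networks with the number of machines.

Fix one of the classes of nodes considered in this paper. Let $K$ be the least number such that every $m$-state FSM has an implementation with $\lceil\log m\rceil$ delays and at most $K$ nodes from the class, in any number of layers. The designated nodes are distinct, so $K\ge n$, and each node reads fewer than $n+K\le2K$ signals. All three of our lower bounds are immediate if $K>m$, so assume $K\le m$.

**Lemma 2** Suppose that, whenever the earlier nodes are fixed, a node can compute at most $B$ different functions of the $n$ bits in layer 0. Then $K\log B=\Omega(m\log m)$. □

**Proof:** For each map $g:\mathbb Z_m\to\mathbb Z_m$, consider the machine on $\mathbb Z_m$ with

$$q_0=0,\qquad\delta(q,0)=q+1,\qquad\delta(q,1)=g(q),\qquad\lambda(q,\sigma)=[q=0].$$

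From any state, the input $0^m$ produces a single 1, whose position identifies that state. So the machine is minimal, and its response to $0^q10^m$ determines $g(q)$. These $m^m$ machines therefore behave differently.

Pad each implementation to $K$ nodes and order the nodes by layer. Its behavior is determined by the $K$ node functions, the $n$ designated nodes and the initial contents of the delays. Thus $m^m\le B^KK^n2^n$, which gives $K\log B\ge m\log m-n\log(2m)$. Q.E.D.

**Theorem 2** With $\lceil\log m\rceil$ delays, the node complexity is $\Omega(\sqrt m)$. □

**Proof:** We bound $B$ by the argument of (Chow, 1961). Let a node read the binary signals $y_1(x),\dots,y_d(x)$, where $x\in\{0,1\}^n$, and put $y_0=1$. Write its function as $u=[A\ge0]$ with $A=\sum_{r=0}^d w_ry_r$. After a slight increase of $w_0$, which leaves $u$ unchanged, $A$ never vanishes.

The $d+1$ integers $\sum_xu(x)y_r(x)$ determine $u$. Indeed, if a boolean function $u'$ gives the same integers, then $\sum_x(u(x)-u'(x))A(x)=0$. Every $x$ with $u(x)\ne u'(x)$ contributes a positive term, so $u'=u$.

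Each of these integers has at most $2^n+1\le4m$ possible values, so we may take $B=(4m)^{2K}$. Lemma 2 gives $K^2\log(4m)=\Omega(m\log m)$. Q.E.D.

## 4 Restriction on weights and thresholds

In this section every bias, and the weight of every connection that is present, must lie in a prescribed set $W$.

### 4.1 Upper Bound

We use the standard row and column decoding method; compare (Horne and Hush, 1994).

**Theorem 3** For $W=\{-1,1\}$, every $m$-state FSM is implemented by a four layer recurrent network with $\lceil\log m\rceil$ delays and $O(\sqrt{m\log m})$ nodes. □

**Proof:** Let $d=\lfloor(n-\log n)/2\rfloor$. Cut the argument of $\phi$ into a block $i$ of $n-d$ bits and a block $j$ of $d$ bits.

Layer 1 has $n+1$ nodes $[x_1+1\ge0]$, where $x_1$ is an input bit. They are constantly 1.

Layer 2 computes $[i=r]$ and $[j=c]$ for all patterns $r$ and $c$. The node for a pattern with $a$ ones puts weight $1$ on the bits that should be 1 and weight $-1$ on those that should be 0. It also puts weight $-1$ on $a+1$ constant nodes, and has bias 1. Its sum is zero on a match and negative otherwise.

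Layer 3 has, for each output bit $\phi_b$ and each $c$, the node

$$\Bigl[\;[j=c]-\sum_{r:\ \phi_b(r,c)=0}[i=r]-1\ge0\;\Bigr],$$

which fires exactly when $j=c$ and $\phi_b(i,j)=1$. Layer 4 takes the OR over $c$, with weights 1 and bias $-1$.

The number of nodes is $2^{n-d}+(n+1)2^d+2n+1=O(\sqrt{n2^n})=O(\sqrt{m\log m})$. Q.E.D.

Copy nodes have weight 1 and bias $-1$, so the conversion in Section 2.2 respects the restriction.

**Corollary 3** For $W=\{-1,1\}$, a fully connected network with $O(\sqrt{m\log m})$ nodes and slowdown four suffices. □

### 4.2 Lower Bound

**Theorem 4** With $\lceil\log m\rceil$ delays and a finite set $W$ of at least two values, the node complexity is $\Omega\bigl(\sqrt{m\log m/\log|W|}\bigr)$. □

**Proof:** A node has at most $2K$ parameters, each absent or in $W$. Apply Lemma 2 with $B=(|W|+1)^{2K}\le|W|^{4K}$. Q.E.D.

## 5 Restriction on fan-in

In this section each node may read at most two signals.

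### 5.1 Upper Bound

We follow the method of (Shannon, 1949; Muller, 1956), which computes all functions of a few variables once and shares them.

**Theorem 5** With fan-in two, every $m$-state FSM is implemented by a recurrent network with $O(\log m)$ layers, $\lceil\log m\rceil$ delays and $O(m)$ nodes. □

**Proof:** A *selector* returns $u$ if $x=1$ and $v$ if $x=0$. It is the OR of $[u+x\ge2]$ and $[v-x\ge1]$, so it takes three nodes in two layers. Choose $d$ with $n/4<2^d\le n/2$.

Layer 1 holds the constants 0 and 1. From them, build each of the $2^{2^d}\le2^{n/2}$ functions of the first $d$ input bits by a complete tree of $2^d-1$ selectors. Then obtain each bit of $\phi$ by a complete tree of $2^{n-d}-1$ selectors, controlled by the other $n-d$ input bits, whose leaves are the appropriate functions of the first $d$ bits.

There are $2n+1$ layers and $O(n2^{n/2}+n2^{n-d})=O(2^n)=O(m)$ nodes. Q.E.D.

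Only the $n$ input bits skip layers in this network, so the conversion in Section 2.2 adds just $O(n^2)$ copy nodes.

**Corollary 4** With fan-in two, a fully connected network with $O(m)$ nodes and slowdown $O(\log m)$ suffices. □

### 5.2 Lower Bound

**Theorem 6** With $\lceil\log m\rceil$ delays and fan-in two, the node complexity is $\Omega(m)$. □

**Proof:** A node is specified by two signals and one of at most 16 boolean functions of them. This gives at most $16(2K)^2\le64m^2$ choices. Apply Lemma 2 with $B=64m^2$. Q.E.D.

## 6 Summary

The $O(\sqrt m)$ bound of Horne and Hush follows from sorting the rows of the transition table. The four layers identify the row, find the position of the column in the sorted row, convert that position to a value, and write the value in binary. The construction works for every assignment of binary codes to the states, and its weights are integers of magnitude $O(\sqrt m)$.

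If the state is fed back in unary, the two middle layers suffice. We have not determined whether fewer than four layers can achieve $O(\sqrt m)$ nodes with only $\lceil\log m\rceil$ delays.
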